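# An Elementary Proof of Optimal Classifier Aggregation for General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani and Freund showed that, for monotone binary losses whether convex or not, the minimax way to combine an ensemble on unlabeled data is to apply a sigmoid to a weighted vote. We give a short, self-contained proof of their theorem in full generality. It compares an arbitrary predictor with a sigmoid rule on a single labeling, one that sides with the sigmoid wherever the two disagree. The weights are chosen one classifier at a time. No minimax or duality theorem is invoked, and no optimization problem over the predictions has to be solved. The same argument shows that optimal weights exist whenever the loss is finite.

## 1 Introduction

Suppose several classifiers have voted on a set of unlabeled examples, and each comes with a guarantee on its accuracy. The guarantees rule out many labelings, and we want predictions that do well against all those that remain. Every prediction may be tuned separately, so there are as many parameters as examples. Why should one weight per classifier be enough?

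Balsubramani and Freund proved that it is enough, first for classification error [BF15] and then for general monotone losses [BF16, Theorem 4]. Their proof dualizes the adversary's problem with a minimax theorem, and then solves a possibly non-convex minimization for each example.

In this paper we use a direct comparison instead. Given any predictor, we construct a weighted vote that does at least as well. The comparison rests on the fact that moving a prediction toward the label cannot increase its loss.

### 1.1 Preliminaries

We follow the notation of [BF16]. The predictions of $p$ classifiers on $n$ examples form a matrix $\mathbf F\in\mathbb R^{p\times n}$ with columns $\mathbf x_1,\dots,\mathbf x_n$. Its entries may be arbitrary. The predictor chooses $\mathbf g\in[-1,1]^n$. A randomized labeling is a vector $\mathbf z\in[-1,1]^n$, where $z_j$ is the mean of the $\pm1$ label of example $j$. Inequalities between vectors are coordinatewise.

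### 1.2 Loss Functions

Predicting $g$ costs $\ell_+(g)$ if the label is $+1$ and $\ell_-(g)$ if it is $-1$. These *partial losses* determine the expected losses

$$
\ell(z,g):=\frac{1+z}{2}\,\ell_+(g)+\frac{1-z}{2}\,\ell_-(g),
\qquad
\ell(\mathbf z,\mathbf g):=\frac1n\sum_{j=1}^n\ell(z_j,g_j).
$$

**Assumption 1.** The functions $\ell_\pm:[-1,1]\to(-\infty,\infty]$ are continuous, and finite on $(-1,1)$. The function $\ell_+$ is nonincreasing and $\ell_-$ is nondecreasing.

This is the assumption of [BF16], with differentiability relaxed to continuity and with the endpoint values understood as limits. We allow infinite endpoint values, with $0\cdot\infty=0$, so that log loss is covered.

### 1.3 Minimax Formulation

The guarantees form a vector $\mathbf b\in\mathbb R^p$ of lower bounds on the classifiers' correlations with the labels. Write

$$
\mathbf r(\mathbf z):=\tfrac1n\mathbf F\mathbf z-\mathbf b,
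\qquad
Z:=\{\mathbf z\in[-1,1]^n:\ \mathbf r(\mathbf z)\ge\mathbf 0\}.
$$

For the game to be defined, $Z$ must be nonempty, which we assume throughout. The worst-case loss of $\mathbf g$ and the value of the game are

$$
W(\mathbf g):=\max_{\mathbf z\in Z}\ell(\mathbf z,\mathbf g),
\qquad
V:=\min_{\mathbf g\in[-1,1]^n}W(\mathbf g). \tag{1}
$$

Our contributions are the following.

1. We prove the solution of (1) from first principles, under Assumption 1 alone (Section 2.1 and Appendix A).
2. The proof supplies optimal weights, whose existence [BF16] presupposes, for every finite loss. For log loss they can fail to exist (Section 2.2), and we prove the formula for $V$ in that case too.
3. We obtain the extensions in [BF16] by substitution (Section 3).

## 2 Results for Monotone Losses

The definitions in this section are those of [BF16]. Let $\Gamma:=\ell_--\ell_+$, a continuous nondecreasing function.

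**Definition 1 (Sigmoid and Potential Well).** For a score $m\in\mathbb R$, set

$$
\big(\phi(m),\ \Psi(m)\big):=
\begin{cases}
\big(-1,\ \ 2\ell_-(-1)-m\big) & \text{if } m\le\Gamma(-1),\\[2pt]
\big(\Gamma^{-1}(m),\ \ \ell_+(\Gamma^{-1}(m))+\ell_-(\Gamma^{-1}(m))\big) & \text{if } \Gamma(-1)<m<\Gamma(1),\\[2pt]
\big(1,\ \ 2\ell_+(1)+m\big) & \text{if } m\ge\Gamma(1).
\end{cases} \tag{2}
$$

If $\Gamma$ has flat pieces, (2) may offer a choice for $\phi(m)$. Any choice will do, because both partial losses are constant wherever $\Gamma$ is. Both partial losses are finite at $\phi(m)$, since an endpoint is selected only when $\Gamma$ is finite there.

**Definition 2 (Slack Function).** For weights $\sigma\in\mathbb R^p$, the slack function $\gamma$ and the predictions $\mathbf g(\sigma)$ are

$$
\gamma(\sigma):=-\mathbf b^\top\sigma+\frac1n\sum_{j=1}^n\Psi(\mathbf x_j^\top\sigma),
\qquad
g_j(\sigma):=\phi(\mathbf x_j^\top\sigma).
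$$

### 2.1 Solution of the Game

**Theorem 3** ([BF16, Theorem 4], with attainment made explicit). *Under Assumption 1,*

$$
V=\frac12\inf_{\sigma\ge\mathbf 0}\gamma(\sigma),
$$

*and $\mathbf g(\sigma^*)$ is minimax optimal for every $\sigma^*\ge\mathbf 0$ attaining the infimum. The infimum is attained if the partial losses are finite, or if $Z$ contains a point of $(-1,1)^n$.*

The theorem follows from two inequalities.

**Proposition 4.**

*(a) Every $\sigma\ge\mathbf 0$ satisfies $W(\mathbf g(\sigma))\le\frac12\gamma(\sigma)$.*

*(b) For every $\mathbf g$ with all $\ell_\pm(g_j)$ finite, some $\sigma\ge\mathbf 0$ satisfies $\frac12\gamma(\sigma)\le W(\mathbf g)$.*

Part (a) is the weak duality bound of [BF16, Observation 5], which we reprove. The main simplification is in the proof of (b).

### 2.2 Examples of Different Losses

Three examples show what a proof at this level of generality has to handle.

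- **Concave losses: there may be no saddle point.** Take $\ell_\pm(g)=1-\big(\frac{1\pm g}{2}\big)^2$, $n=1$ and $Z=[-1,1]$. Then $V=\min_g\max\{\ell_+(g),\ell_-(g)\}=\frac34$. Against any fixed $z$, however, one of $g=\pm1$ loses at most $\frac12$. So no fixed labeling certifies the value, and the one in our proof depends on the competing predictor.

- **Constant losses: the theorem contains linear programming duality.** For $\ell_+\equiv1$ and $\ell_-\equiv0$ we have $\Psi(m)=1+|m+1|$. The theorem then reads
$$
\max_{\mathbf z\in Z}\frac1n\sum_j z_j=\min_{\sigma\ge\mathbf 0}\Big[-\mathbf b^\top\sigma+\frac1n\sum_j|\mathbf x_j^\top\sigma+1|\Big],
$$
which is strong duality for a linear program with arbitrary $\mathbf F$ and $\mathbf b$. Any proof must therefore cite or establish a fact of this kind. We establish it, in Lemma 5.

- **Log loss: the infimum may not be attained.** Take $\ell_\pm(g)=\ln\frac{2}{1\pm g}$, $n=p=1$ and $\mathbf F=\mathbf b=1$. Then $Z=\{1\}$ and $V=0$, while $\gamma(\sigma)=2\ln(1+e^{-\sigma})>0$ for all $\sigma$. So the last sentence of Theorem 3 needs some hypothesis.

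### 2.3 Related Work and Technical Discussion

The closest earlier proof is the original [BF16, Appendix C.1], and we know of no different argument covering all these losses. It has three stages:

1. Sion's minimax theorem [S58] converts the adversary's maximization into an $L_1$ minimization over $\sigma$.
2. The minimizations over $\mathbf g$ and $\sigma$ are exchanged, and the former is split across examples.
3. The function $\ell_+(g)+\ell_-(g)+|m-\Gamma(g)|$ is minimized over $g$. This takes two cases for the sign inside the absolute value, each with two subcases for the boundary.

We use the same Lagrange multipliers but never compute the dual program. Their only purpose is to let us test a predictor on *any* labeling in $\{\pm1\}^n$, even one outside $Z$. We can then pick a labeling that favors the sigmoid on every example, and stages 2 and 3 give way to the single comparison (6). In place of Sion's theorem there is a short induction, which only intersects line segments with a hyperplane. A reader who grants linear programming duality can skip that induction, leaving only displays (3)–(6) to check for Proposition 4.

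The individual ingredients are classical. Lemma 5 is an affine form of Farkas' lemma. Its proof is Fourier–Motzkin elimination (see [K56]), in the geometric form used in the double description method [MRTT53]. Inequality (4) says that an unclipped sigmoid makes the adversary indifferent between the labels. This equalizing idea is standard in decision theory [GD04] and is discussed for classification error in [BF15]. A similar inequality identifies optimal rules in [MSP22]. Monotonicity also drives stage 3 above, and Proposition 4(b) is implicit in that calculation. What we add is the direct route to it through one labeling.

Another line of work solves related games by exchanging the two players and maximizing a generalized entropy [GD04]. It works with randomized decision rules [FT16], with convex losses [MSP22], or with log loss [AD24]. The first example of Section 2.2 shows that this exchange can change the value of (1), so it does not give Theorem 3 in full.

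## 3 Extensions

Since $\mathbf F$ and $\mathbf b$ are arbitrary, Theorem 3 covers any finite system of affine constraints on $\mathbf z$. This includes the specialist constraints of [BF16], and its general loss constraints when their coefficients are finite. The other two extensions in that paper are substitutions.

### 3.1 Weighted Test Sets

The proof never uses that different examples share a loss function. For weights $\rho_j>0$, give example $j$ the partial losses $\rho_j\ell_\pm$. By (2), its sigmoid is $\phi(m/\rho_j)$ and its potential well is $\rho_j\Psi(m/\rho_j)$. The value is therefore

$$
\frac12\inf_{\sigma\ge\mathbf 0}\Big[-\mathbf b^\top\sigma+\frac1n\sum_j\rho_j\Psi(\mathbf x_j^\top\sigma/\rho_j)\Big],
$$

and a minimizer $\sigma^*$ gives the optimal predictions $\phi(\mathbf x_j^\top\sigma^*/\rho_j)$.

### 3.2 Two-Sided Bounds on the Correlations

The constraint $|\frac1n\mathbf F\mathbf z-\mathbf b|\le\mathbf c$, with $\mathbf c\ge\mathbf 0$, consists of $2p$ one-sided constraints. With weights $\xi\ge\mathbf 0$ on the lower bounds and $\eta\ge\mathbf 0$ on the upper bounds, their slack function is $\gamma(\xi-\eta)+\mathbf c^\top(\xi+\eta)$. For fixed $\sigma=\xi-\eta$, the least possible $\xi+\eta$ is $|\sigma|$. So the value is

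$$
\frac12\inf_{\sigma\in\mathbb R^p}\big[\gamma(\sigma)+\mathbf c^\top|\sigma|\big],
$$

and a minimizer $\sigma^*$ gives the optimal predictions $\mathbf g(\sigma^*)$. This is [BF16, Theorem 11], whose statement omits the factor $\frac12$.

## A Proofs and Supporting Results

The weights come from the following lemma, which is proved last.

**Lemma 5.** *Let $S\subset\mathbb R^n$ be finite, and let $f,r_1,\dots,r_p$ be affine functions. Suppose $f\le0$ at every point of the convex hull of $S$ where all $r_i\ge0$. Then there are $\sigma_1,\dots,\sigma_p\ge0$ with $f+\sum_i\sigma_ir_i\le0$ on $S$.*

**Proof of Proposition 4.** Write $m_j=\mathbf x_j^\top\sigma$, so that

$$
2\ell(\mathbf z,\mathbf g)+\sigma^\top\mathbf r(\mathbf z)
=-\mathbf b^\top\sigma+\frac1n\sum_j\big[2\ell(z_j,g_j)+z_jm_j\big]. \tag{3}
$$

For $z\in[-1,1]$ and $m\in\mathbb R$,

$$
2\ell(z,\phi(m))+zm\le\Psi(m),
\quad\text{with equality if } |\phi(m)|<1 \text{ or } z=\phi(m). \tag{4}
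$$

Indeed, the left side is affine in $z$ with slope $m-\Gamma(\phi(m))$. In the three lines of (2), this slope is respectively $\le0$, $=0$ and $\ge0$, and $\Psi(m)$ is the value at $z=-1$, $0$ and $1$.

(a) For $\mathbf z\in Z$ we have $\sigma^\top\mathbf r(\mathbf z)\ge0$, so (3) and (4) give $2\ell(\mathbf z,\mathbf g(\sigma))\le\gamma(\sigma)$.

(b) Apply Lemma 5 to $S=\{\pm1\}^n$, $f=2\ell(\cdot,\mathbf g)-2W(\mathbf g)$ and the coordinates of $\mathbf r$. This gives $\sigma\ge\mathbf 0$ with

$$
2\ell(\mathbf y,\mathbf g)+\sigma^\top\mathbf r(\mathbf y)\le2W(\mathbf g)
\qquad\text{for all }\mathbf y\in\{\pm1\}^n. \tag{5}
$$

Choose the labels to side with the sigmoid. Let $y_j=\phi(m_j)$ if this is $\pm1$, and otherwise let $y_j$ be the sign of $\phi(m_j)-g_j$, taking either sign in a tie. Then (4) is an equality at every $(y_j,m_j)$. Also $\phi(m_j)$ lies between $g_j$ and $y_j$, so $\ell(y_j,\phi(m_j))\le\ell(y_j,g_j)$ by monotonicity. Hence

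$$
\gamma(\sigma)
=2\ell(\mathbf y,\mathbf g(\sigma))+\sigma^\top\mathbf r(\mathbf y)
\le2\ell(\mathbf y,\mathbf g)+\sigma^\top\mathbf r(\mathbf y)
\le2W(\mathbf g). \tag{6}
$$

∎

**Proof of Theorem 3.** By Proposition 4(a), $V\le W(\mathbf g(\sigma))\le\frac12\gamma(\sigma)$ for all $\sigma\ge\mathbf 0$. So it suffices to show that $\frac12\gamma$ comes arbitrarily close to $V$, and reaches it in the two stated cases.

The function $W$ is a supremum of continuous functions on a cube, so it attains its minimum $V\le W(\mathbf 0)<\infty$ at some $\mathbf g$. In both stated cases all $\ell_\pm(g_j)$ are finite. (In the second, an infinite one would make $\ell(\mathbf z,\mathbf g)=\infty$ at a point $\mathbf z\in Z\cap(-1,1)^n$.) Proposition 4(b) then gives $\sigma\ge\mathbf 0$ with $\frac12\gamma(\sigma)\le V$.

In general, fix $\epsilon>0$. For $t<1$ close enough to $1$, all $\ell_\pm(tg_j)$ are finite and at most $\ell_\pm(g_j)+\epsilon$. Proposition 4(b) applied to $t\mathbf g$ gives $\frac12\gamma(\sigma)\le W(t\mathbf g)\le V+\epsilon$. ∎

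**Proof of Lemma 5.** We induct on $p$, the case $p=0$ being trivial. Split $S$ into $S^-$, where $r_p<0$, and $S^+$, where $r_p\ge0$. Let $T$ consist of $S^+$ together with, for each $u\in S^-$ and $v\in S^+$, the point of the segment $[u,v]$ where $r_p=0$. Then $T$ is finite, and its convex hull lies in the part of the hull of $S$ where $r_p\ge0$. By induction there are $\sigma_1,\dots,\sigma_{p-1}\ge0$ with

$$
f_1:=f+\sum_{i<p}\sigma_ir_i\le0\quad\text{on }T.
$$

Let $\sigma_p\ge0$ be the least number for which $q:=f_1+\sigma_pr_p\le0$ on $S^-$. It exists because $S^-$ is finite and $r_p<0$ there. It remains to show that $q(v)\le0$ for each $v\in S^+$.

If $\sigma_p=0$, this holds because $v\in T$. Otherwise, minimality gives $u\in S^-$ with $q(u)=0$. The point $w\in T$ where $r_p$ vanishes on $[u,v]$ is $(1-\lambda)u+\lambda v$ for some $\lambda>0$. Therefore $\lambda q(v)=q(w)=f_1(w)\le0$. ∎
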